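# THE ORACLE COMPLEXITY OF SEARCH DIRECTIONS FOR A MAXIMUM EIGENVALUE COST AS A FUNCTION OF THE MATRIX ORDER

Claude

*Autonomous unpublished manuscript*

**Abstract**

A search direction for minimizing the maximum eigenvalue of a symmetric $m\times m$ matrix $Q(x)$ is obtained by minimizing $\lambda_{\max}(A(h))+\frac{\delta}{2}\|h\|^2$, where $A$ is the linearization of $Q$. Polak proposed to do this by computing support points. Each of these takes one matrix $A(h)$ and one gradient of a quadratic form $\langle y,A(h)y\rangle$. We determine the accuracy that a randomized method can reach with $k$ matrices and $k$ gradients. If $A$ is $G$-Lipschitz, there are at least $m^2$ variables, and $k\le cm^2$, then the optimal worst-case error is of exact order $(G^2/\delta)\min\{1/k,\,m/k^2\}$. We also show that, given unrestricted computation with exact real numbers, $O(m^2\log m)$ support points determine the exact solution with probability one, for every $A$. By the lower bound, this number is optimal up to the logarithm.

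**Keywords:** maximum eigenvalue cost, singular value cost, support points, lower complexity bounds, min-max algorithms.

## 1 Introduction

Maximum eigenvalue and singular value functions appear in feedback design, covariance estimation, and the choice of interpolation points on a sphere (see [20]). In [20], Polak treats their minimization as the semi-infinite problem

$$\min_{x\in\mathbb R^n}\psi(x),\qquad \psi(x)=\max_{\|y\|=1}\langle y,Q(x)y\rangle, \tag{1}$$

where $Q(x)$ is symmetric of order $m$. His search directions are computed by the Frank-Wolfe algorithm [9] or the Higgins-Polak algorithm [10]. Both work with support points, and each support point takes one leading eigenvector and one gradient. Under strong convexity, [20] proves that the outer iterations converge linearly, but it gives no bound on the number of support points in an iteration.

When $m$ is unrestricted, this number is understood. The Frank-Wolfe error after $k$ support points is $O(1/k)$ [11], and the maximum of about $k$ affine functions gives a matching lower bound [18]. That example is a diagonal matrix of order about $k$. A diagonal problem is determined by $m$ gradients, so such examples say nothing when $k>m$. This is the range in which the quadratic structure of (1) might be exploited.

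The known bounds in this range are far apart. Nesterov's smoothing [19] uses gradients of full rank, each equivalent to as many as $m$ gradients of quadratic forms. It leads to an error of order $m^2/k^2$, up to logarithms. In the other direction, one can store the residual of a hard linear system [17] in the entries of a matrix (see [4], [7] for randomized methods). Done directly, this gives a lower bound of order $1/(mk^2)$ for $k$ up to order $m^2$. The stochastic smoothing of [3] has a factor $\sqrt m$ in its iteration count, but it needs more eigenvectors per iteration as the accuracy increases. The rate $m/k^2$ is known for sums of $m$ functions [1], [22]. The lower bounds for sums do not cover (1), where there is a continuum of functions and the largest one is found for free.

In this paper we will prove three results about the search direction problem.

1. If $n\ge m^2$ and $k\le cm^2$, then no randomized method using $k$ matrices and $k$ gradients has a worst-case error of smaller order than $\min\{1/k,m/k^2\}$ (Theorem 1).
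2. A randomized algorithm that uses complete eigendecompositions attains the order $m/k^2$, with no logarithmic factor (Theorem 2).
3. With unrestricted exact computation, $O(m^2\log m)$ support points yield the exact search direction with probability one, regardless of $n$ and of conditioning (Theorem 3).

All three results count evaluations of the problem data, not arithmetic operations.

## 2 The Search Direction Problem

Fix $x\in\mathbb R^n$ and $\delta>0$. Let $A_0=Q(x)-\psi(x)I$ and $A_j=\partial Q(x)/\partial x^j$, and define

$$A(h)=A_0+\sum_{j=1}^n h^jA_j,\qquad f(h)=\lambda_{\max}(A(h)),\qquad F(h)=f(h)+\frac\delta2\|h\|^2. \tag{2}$$

We call $A(\cdot)$ a pencil of order $m$. The exact search direction is the minimizer $h^*$ of $F$, and the optimality function of [20] has the value $\theta=F(h^*)\le F(0)=0$.

Let $\mathcal Y$ be the set of positive semidefinite matrices of trace one. For symmetric $Y$, and for $\bar\xi=(\xi^0,\xi)\in\mathbb R^{n+1}$, let

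$$\mathcal A(Y)=(\operatorname{tr}A_jY)_{j=1}^n,\qquad \bar\xi(Y)=(-\operatorname{tr}A_0Y,\ \mathcal A(Y)),\qquad q(\bar\xi)=\xi^0+\frac1{2\delta}\|\xi\|^2 .$$

The set $\bar G\psi(x)$ of [20] is $\bar\xi(\mathcal Y)$. With $\mathcal L(h,Y)=\operatorname{tr}A(h)Y+\frac\delta2\|h\|^2$, we have, for all $h$ and all $Y\in\mathcal Y$,

$$-q(\bar\xi(Y))=\min_{h'}\mathcal L(h',Y)\le\theta\le\max_{Y'\in\mathcal Y}\mathcal L(h,Y')=F(h). \tag{3}$$

Step 1 of Algorithm 2 in [20] produces a direction $h$ and a point $\bar\xi_*\in\bar G\psi(x)$ such that

$$F(h)\le-\frac{q(\bar\xi_*)}{1+\gamma}, \tag{4}$$

where $\gamma\in(0,1)$. In particular, $F(h)\le\theta/2$.

**Definition 1.** *In one* call*, a method chooses $h$ and receives the matrix $A(h)$. It then chooses any unit vector $y$ and receives $\bar\xi(yy^T)$. If $y$ is a leading eigenvector of $A(h)$, then $\bar\xi(yy^T)$ is a* support point *at $h$.*

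A method has no other access to the pencil. Its choices may be arbitrary measurable functions of the earlier answers and a random seed. One iteration of the Frank-Wolfe or Higgins-Polak algorithm takes one call.

**Assumption 1.** *For a known $G>0$ and all unit vectors $y$, $\|\mathcal A(yy^T)\|\le G$. Equivalently, $\|A(h)-A_0\|\le G\|h\|$ for all $h$.*

Replacing $A(h)$ by $(\delta/G^2)A(Gh/\delta)$ reduces the problem to the case $G=\delta=1$, which we use in the constructions and proofs of Sections 3 and 4. The letters $c$ and $C$ denote positive absolute constants. Those without subscripts may change from line to line.

## 3 A Lower Bound on the Rate of Convergence

We will use the following known facts.

**(a)** Let $U$ be a Haar distributed unitary matrix of order $N\ge3$. Then $\mathbb E|\operatorname{tr}U^j|^2=\min\{j,N\}$ for $j\ge1$ [8]. If a real function $\varphi$ is $\kappa$-Lipschitz in the Frobenius norm, then $\mathbb P(\varphi(U)\ge\mathbb E\varphi(U)+t)\le\exp(-cNt^2/\kappa^2)$ for $t>0$ [15, Chapter 5].

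**(b)** Let $\mathcal X$ be an irreducible complex algebraic cone of dimension $e$, and let $v_e$ be the volume of the unit ball in $\mathbb C^e$. The $2e$-dimensional volume of $\mathcal X$ in a ball of radius $r$ equals $\deg(\mathcal X)v_er^{2e}$ if the center is $0$. It is at least $v_er^{2e}$ if the center is any point of $\mathcal X$ [6].

Let $p$ be an integer with $4p\le m$, let $N=p^2$, and let $L\in[2,p]$. We will choose $p$ and $L$ later. Let $\mathbb H$ be the space of complex $p\times p$ matrices, with inner product $\langle X,X'\rangle=\operatorname{tr}X^*X'$ and norm $|X|$. The maximum singular value $\|X\|$ satisfies $\|X\|\le|X|\le\sqrt p\,\|X\|$.

Set $E=I/\sqrt p$. Let $U:\mathbb H\to\mathbb H$ and $W:\mathbb C^{N-1}\to E^\perp$ be independent Haar distributed unitary maps, and let $B=UE$. For $h=(s,w)\in\mathbb R\times\mathbb C^{N-1}=\mathbb R^{2N-1}$, let

$$R(h)=sB+(U-I)Ww .$$

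Writing $y=(u,v,y')\in\mathbb C^p\times\mathbb C^p\times\mathbb R^{m-4p}=\mathbb R^m$, we define a real symmetric pencil by

$$\langle y,A(h)y\rangle=\tfrac13\big(2\operatorname{Re}\langle uv^*,R(h)\rangle-\eta s\|y\|^2\big),\qquad \eta=\frac{C_0}{\sqrt{Lp}}. \tag{5}$$

Then $A_0=0$ and $f(h)=\frac13(\|R(h)\|-\eta s)$. Since $|R(h)|\le2\|h\|$, Assumption 1 holds with $G=1$ when $\eta\le1$. Throughout this section, $\rho=1-1/L$.

A good direction can be built from about $L$ terms of the sequence $B,UB,U^2B,\dots$. A gradient, however, applies $U^*$ only to a matrix of rank one. We will show that, as a result, any method needs of order $pL$ calls.

**Lemma 1.** *For a suitable $C_0$, the following holds with probability at least $0.9$. We have $\theta\le-\eta^2/(1800L)$. Moreover, if $F(s,w)\le\theta/2$, then $s>0$ and $X=Ww/s$ satisfies*

$$|B+UX-X|\le C_0/\sqrt L,\qquad |X|\le15\sqrt L. \tag{6}$$

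**Proof.** Let $X^\circ=\sum_{j\ge0}\rho^jU^{j+1}E$ and $b=\langle E,X^\circ\rangle$. The law of $U$ is invariant under multiplication by complex numbers of modulus one, so distinct powers of $U$ are uncorrelated. By invariance under conjugation and by (a), for $j\ge1$,

$$\mathbb E|\langle E,U^jE\rangle|^2=\frac{N+\mathbb E|\operatorname{tr}U^j|^2}{N(N+1)}\le\frac2N .$$

Hence $\mathbb E|X^\circ|^2\le L$ and $\mathbb E|b|^2\le2L/N\le2/L$.

Let $h^\circ=(1,W^*(X^\circ-bE))$. Since $X^\circ=B+\rho UX^\circ$,

$$R(h^\circ)=L^{-1}UX^\circ+b(E-B),\qquad \mathbb E|R(h^\circ)|^2\le18/L .$$

The law of $R(h^\circ)$ is invariant under the unitary maps of $\mathbb H$ that fix $E$. We have $\|E\|^2=1/p$. By the standard bound on the norm of a Gaussian matrix, a uniformly distributed unit vector $X\in E^\perp$ satisfies $\mathbb E\|X\|^2\le C/p$. Therefore $\mathbb E\|R(h^\circ)\|^2\le C/(Lp)$.

For $C_0$ large, Markov's inequality shows that, with probability at least $0.9$, $\|h^\circ\|\le5\sqrt L$ and $\|R(h^\circ)\|\le\eta/2$. In that case $f(h^\circ)\le-\mu\|h^\circ\|$, where $\mu=\eta/(30\sqrt L)$. Minimizing along the ray through $h^\circ$ gives $\theta\le-\mu^2/2$.

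Now suppose that $F(h)\le\theta/2$. Then

$$\tfrac13(\eta s-\|R(h)\|)\ge\frac{\mu^2}4+\frac{\|h\|^2}2\ge\frac{\mu\|h\|}{\sqrt2}.$$

Thus $s>0$, $|R(h)|\le\sqrt p\,\eta s$, and $\|h\|\le15\sqrt L\,s$, which proves (6). □

Consider a method that makes $k\ge1$ calls, where $3k+4\le N/2$. We let it make one more call, at its output. As is usual for random matrix oracles (see, e.g., [4]), we expose the instance gradually.

We maintain a complex subspace $\mathcal D\subset E^\perp$, initially $\{0\}$, such that $U$ is known on $\mathcal D^+=\mathbb CE\oplus\mathcal D$ and $W^*$ is known on $\mathcal D$. A unit vector $d\perp\mathcal D^+$ is added to $\mathcal D$ in one of two ways.

* In a *forward step* we choose $d$ and observe $r=Ud$. Given the past, $r$ is uniform on the unit sphere of $(U\mathcal D^+)^\perp$.
* In a *backward step* we choose a unit vector $r\perp U\mathcal D^+$ and observe $d=U^*r$. Given the past, $d$ is uniform on the unit sphere of $(\mathcal D^+)^\perp$.

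If $w\in W^*\mathcal D$, then $A(s,w)$ is already known. Otherwise we take a new independent standard Gaussian matrix $\Xi_i\in\mathbb H$, and let $d$ be its normalized projection onto $(\mathcal D^+)^\perp$. We define $W^*d$ to be the normalized projection of $w$ onto $(W^*\mathcal D)^\perp$, and make a forward step.

To return the gradient at $y=(u,v,y')$, we make at most one forward and one backward step, so that $uv^*$ and $U^*(uv^*)$ belong to $\mathcal D^+$. For each new $d$, we draw $W^*d$ uniformly from the unit sphere of $(W^*\mathcal D)^\perp$. By (5), the gradient is then known.

At the end we complete $W$ at random. Conditionally on $U$, this is sequential sampling of a Haar distributed $W$, so the instance has the required law. There are at most $3k+3$ steps. The final $\mathcal D$ contains $Ww$ for the output $(s,w)$, and

$$\mathcal D\subset\mathcal E+U^*\mathcal E,\qquad \mathcal E=\operatorname{span}\{E,\ \Xi_i,\ u_iv_i^*\mid 1\le i\le k+1\}. \tag{7}$$

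Let $\mathcal S$ be the span of those right singular vectors of $(I-U)|_{\mathcal D}$ whose singular values are below $1/2$. Then

$$\operatorname{dist}(X,\mathcal S)\le2|X-UX|\qquad\text{for all }X\in\mathcal D. \tag{8}$$

The next lemma is the only place where the rank of $u_iv_i^*$ matters. Its covering argument is a complex version of a known bound for tensors of low rank (see [23]).

**Lemma 2.** *There is a $C_1$ such that, if $\ell=\lceil C_1(1+k/p)\rceil\le p$, then $\mathbb E\dim\mathcal S\le5\ell$.*

**Proof.** Fix the matrices $\Xi_i$, which are independent of $U$. Let $\mathcal T\subset\mathbb H^\ell$ consist of the unit vectors $\ell^{-1/2}(X_1,\dots,X_\ell)$, where the $X_j$ are orthonormal and lie in a common space $\mathcal E$ of the form (7), with arbitrary $u_i,v_i$.

The set $\mathcal T$ lies in the image of a homogeneous cubic map in at most $10pk$ complex variables. These variables are the entries of $u_i$ and $v_i^*$, the $\ell(2k+3)$ coefficients of the linear combinations, and one homogenizing variable. The closure of the image is an irreducible cone of dimension $e\le10pk$. By Bézout's inequality, its degree is at most $3^e$. Comparing volumes by means of (b), we find that a maximal $\frac1{32}$-separated subset $\mathcal T_0$ of $\mathcal T$ has at most $3^e65^{2e}\le\exp(100pk)$ elements.

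For two fixed elements of $\mathcal T$ and $a\in\{1,2\}$, the function

$$\varphi(U)=\frac1\ell\operatorname{Re}\sum_{j=1}^\ell\langle X_j',U^aX_j\rangle$$

has mean zero and is $2\ell^{-1/2}$-Lipschitz. By (a), all these functions are at most $1/8$ for pairs in $\mathcal T_0$, except with probability at most $2\exp(200pk-cN\ell)$. Since $N\ell\ge C_1(N+pk)$, this probability is at most $1/N$ for $C_1$ large.

Outside the exceptional event, $\varphi(U)<1/4$ for all pairs in $\mathcal T$. Hence the compressions of $U$ and $U^2$ to $\mathcal E$ each have fewer than $\ell$ singular values that are at least $1/4$. It follows that $\mathcal E$ has a subspace $\mathcal E'$ of codimension at most $2\ell$ on which $|\langle X',U^aX\rangle|\le\frac14|X||X'|$ for $a=1,2$. For $X,X'\in\mathcal E'$,

$$|(I-U)(X+U^*X')|^2=|U^*X'+(X-X')-UX|^2\ge\tfrac12(|X|^2+|X'|^2)\ge\tfrac14|X+U^*X'|^2 .$$

Thus $\mathcal S$ meets $\mathcal E'+U^*\mathcal E'$ only in $0$, and (7) gives $\dim\mathcal S\le4\ell$. The exceptional event adds at most $1$ to the expectation. □

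Let $\Pi_t$ be the orthogonal projection onto the space $\mathcal D$ after $t$ steps, and let

$$T_t=U\Pi_t,\qquad Z_t=(I-\rho T_t)^{-1},\qquad z_t=Z_tB .$$

We denote the final $z_t$ by $z$. As long as $z$ is short, it will certify that $\mathcal D$ contains no solution of (6).

**Lemma 3.** *Under the hypothesis of Lemma 2, for every $\alpha>0$,*

$$\mathbb P(|z|^2\ge\alpha L)\le0.1+\frac C\alpha\Big(\sqrt{\ell/L}+\frac kN\Big). \tag{9}$$

**Proof.** Let $X$ be a unit vector orthogonal to the range of $T_t$. Since $Z_tX=X+\rho T_tZ_tX$, we have $|Z_tX|^2=1+\rho^2|\Pi_tZ_tX|^2$. Hence

$$\langle X,Z_tX\rangle=1,\qquad |Z_tX|^2\le L,\qquad |(I-\Pi_t)Z_tX|\le1. \tag{10}$$

This applies to $X=B$, and also to the vector $r$ of the next step. In particular,

$$(I-U)\Pi_tz_t=B-(I-\Pi_t)z_t-L^{-1}T_tz_t$$

has norm at most $3$. By (8) and (10),

$$\operatorname{dist}(z_t,\mathcal S)\le7\qquad\text{for all }t. \tag{11}$$

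Next, write $rd^*$ for the operator $X\mapsto\langle d,X\rangle r$. Then $T_{t+1}=T_t+rd^*$, so that

$$Z_{t+1}-Z_t=\frac{\rho\,Z_trd^*Z_t}{1-\chi},\qquad z_{t+1}-z_t=\frac{\rho\,a_tZ_tr}{1-\chi}, \tag{12}$$

where $\chi=\rho\langle d,Z_tr\rangle$ and $a_t=\langle d,z_t\rangle$. By (10), $|\chi|\le\rho$ and $|a_t|\le1$. In either kind of step, the conditional law of $rd^*$ is invariant under multiplication by $e^{i\vartheta}$. Averaging (12) over $\vartheta$ shows that $Z_t$ and $z_t$ are martingales.

Consequently,

$$\Gamma_t=\operatorname{tr}(Z_t+Z_t^*-I)=\operatorname{tr}Z_t(I-\rho^2T_tT_t^*)Z_t^*$$

is a nonnegative martingale with $\Gamma_0=N$. We stop the process as soon as $\Gamma_t>10N$. This happens with probability at most $0.1$. From here on, sums over $t$ refer to the stopped process, and $\mathbb E_t$ denotes conditional expectation given the past.

The random vector in a step is uniform on the unit sphere of a space of complex dimension at least $N/2$. Therefore:

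* in a forward step, $a_t$ is known and $\mathbb E_t|Z_tr|^2\le2\Gamma_t/N\le20$;
* in a backward step, $\mathbb E_t|a_t|^2\le2/N$ and $|Z_tr|^2\le L$;
* in either step, $|\chi|^2>1/2$ with probability at most $2^{1-N/2}$, by (10).

The average of $|1-e^{i\vartheta}\chi|^{-2}$ over $\vartheta$ is $(1-|\chi|^2)^{-1}\le L$. Hence

$$\mathbb E_t|z_{t+1}-z_t|^2\le2\,\mathbb E_t\big(|a_t|^2|Z_tr|^2\big)+L^22^{1-N/2}.$$

Let $\Lambda$ be the expected sum of $|a_t|^2$ over the forward steps, and let $V=\mathbb E\sum_t|z_{t+1}-z_t|^2$. Since $L^2\le N$, we obtain

$$V\le40\Lambda+CkL/N+C. \tag{13}$$

The last vector of the stopped process has mean square norm $1+V$, so (10) also gives $V\le L$.

It remains to bound $\Lambda$. Introduce a second martingale, whose increment is $a_tr$ in a forward step and $0$ in a backward step. By (10), (12), and averaging over $\vartheta$, in a forward step

$$\mathbb E_t\langle a_tr,\ z_{t+1}-z_t\rangle=\rho|a_t|^2 .$$

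Divide the steps into consecutive groups, closing a group as soon as the sum of $|a_t|^2$ over its forward steps reaches $56^2$. Let $\Delta_i$ and $\zeta_i$ be the increments of $z_t$ and of the second martingale over group $i$. The group of a step is known before the step is made. Hence, by orthogonality of martingale increments,

$$\mathbb E\sum_i\langle\zeta_i,\Delta_i\rangle=\rho\Lambda,\qquad \mathbb E\sum_i|\Delta_i|^2=V. \tag{14}$$

The vectors $r$ of different steps are orthonormal. Therefore the $\zeta_i$ are mutually orthogonal, $|\zeta_i|\le57$, and $\mathbb E\sum_i|\zeta_i|\le\Lambda/56+56$. In particular, the squared norms of their projections onto $\mathcal S$ add up to at most $57^2\dim\mathcal S$. By (11), the projection of $\Delta_i$ onto $\mathcal S^\perp$ has norm at most $14$.

We split each inner product in (14) along $\mathcal S\oplus\mathcal S^\perp$ and apply the Cauchy-Schwarz inequality. Since $\rho\ge1/2$, this gives

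$$\frac\Lambda2\le57\sqrt{L\,\mathbb E\dim\mathcal S}+14\Big(\frac\Lambda{56}+56\Big).$$

By Lemma 2, $\Lambda\le C\sqrt{L\ell}$. Now (9) follows from (13) and Markov's inequality. □

**Theorem 1.** *There is a $c>0$ with the following property. Suppose that $n\ge m^2$ and $1\le k\le cm^2$. For every randomized method that makes at most $k$ calls, there is a pencil of order $m$ in $n$ variables, satisfying Assumption 1, such that*

$$\theta\le-c\,\frac{G^2}\delta\min\Big\{\frac1k,\frac m{k^2}\Big\} \tag{15}$$

*and the output $h$ of the method satisfies $F(h)>\theta/2$ with probability at least $0.7$.*

**Proof.** For $X\in\mathcal D$, we have $\langle z,UX\rangle=\rho\langle z,X\rangle$. Since also $\langle z,B\rangle=1$,

$$1=\langle z,B+UX-X\rangle+L^{-1}\langle z,X\rangle .$$

Hence, if some $X\in\mathcal D$ satisfies (6), then $|z|^2\ge\alpha L$ with $\alpha=(C_0+15)^{-2}$.

Take $L=C_2\ell$, and suppose that

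$$p\ge C_3(1+k/p). \tag{16}$$

Choose first $C_2$ and then $C_3$ large. Then $2\le L\le p$, $\eta\le1$, $3k+4\le N/2$, and the right side of (9) is at most $0.2$. Thus, with probability at least $0.7$, the conclusions of Lemma 1 hold and the output has $F(h)>\theta/2$. By averaging, there is a fixed pair $(U,W)$ satisfying the conclusions of Lemma 1 on which $F(h)>\theta/2$ with probability at least $0.7$. For this pair,

$$\theta\le-\frac c{L^2p}\le-\frac{c\,p}{(p+k)^2}.$$

Finally, take $p=\min\{\lfloor m/4\rfloor,\lceil2C_3k\rceil\}$. If the constant in $1\le k\le cm^2$ is small enough, then (16) holds. Since $p$ is of order $\min\{m,k\}$, we obtain (15). We let the pencil be independent of the remaining $n-(2N-1)$ variables, whose use can only increase $F$. □

**Remark 1.** Theorem 1 applies to every way of reaching (4) by calls. It also applies to the outer problem. Let $Q(x)=A(x)+\frac\delta2\|x\|^2I$, with $A$ as above. Then $\psi=F$, and every function $\langle y,Q(\cdot)y\rangle$ with $\|y\|=1$ has Hessian $\delta I$. This is the best possible conditioning in the linear convergence theorem of [20]. A value of $Q$, or a support point of $\bar G\psi(x)$ at any $x$, can be obtained from one call. Hence, with probability at least $0.7$, $k$ such evaluations fail to halve the initial cost error.

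## 4 An Algorithm with the Optimal Rate of Convergence

If $Y$ is symmetric of rank $r$, then $\bar\xi(Y)$ can be computed from the eigenvectors of $Y$ in $r$ calls. Our algorithm generates matrices $Y_t$ of full rank, but it evaluates $\mathcal A$ only on corrections of low rank.

Several of its ingredients are known. The weighted optimistic scheme is from [21], and the regularizer $\operatorname{tr}Y^{1/2}$ is from [2]. Sampling from a difference is taken from [5], and attraction to earlier iterates from [1], [5]. Treating a dominant part exactly and sampling the rest is the idea of [16], and dyadic update schedules occur in interior point methods [13]. We combine these on all time scales up to $m$, which avoids a logarithmic loss.

Let $J=\lceil\log_2m\rceil$. For $0\le j\le J$ and integers $s\ge1$, let

$$\omega_j=2^{(j-J)/4},\qquad r_j=\lfloor2^j\omega_j\rfloor,\qquad \pi_s=\mathbf 1_{\{s=1\}}+\sum_{j=0}^J\omega_j4^{-j}\,\mathbf 1_{\{s\le2^{j+1}\}} .$$

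Then $\sum_j\omega_j\le7$ and $\sum_ss\pi_s\le22$.

Given matrices $Y_t\in\mathcal Y$, let $V_t=Y_t^{1/4}$. Let $V_{t,j}$ be the average of $V_u$ over $2^j(i-1)<u\le2^ji$, where $i=\lfloor(t-1)/2^j\rfloor$. Thus $V_{t,j}$ depends only on iterates before $t$, and $V_{t,0}=V_{t-1}$. We write $[X]_r$ for the part of the spectral decomposition of $X$ belonging to its $r$ eigenvalues of largest modulus. We write $\|X\|_a$ for the $\ell_a$ norm, or quasi-norm, of its singular values.

**Algorithm 1** (Stated for $G=\delta=1$)

**Parameters.** $\beta>0$, $k\ge1$.

**Step 0.** *Set* $Y_t=I/m$ *for* $t\le0$. *Set* $b_0=0$ *and* $t=1$. *Write* $S_t=t(t+1)/2$.

**Step 1.** *Compute* $\hat g_t=\mathcal A(\hat Y_t)$, *where*

$$\hat Y_t=V_{t,J}^4+\sum_{j=0}^{J-1}\big[V_{t,j}^4-V_{t,j+1}^4\big]_{r_j}, \tag{17}$$

*evaluating* $\mathcal A$ *only on the terms that have changed. Set* $h_t=-(b_{t-1}+t\hat g_t)/S_t$.

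**Step 2.** *Obtain* $A(h_t)$ *and set*

$$H_t=\frac{\sum_s\pi_sY_{t-s}^{-1/2}-tA(h_t)/\beta}{\sum_s\pi_s},\qquad Y_t=(\nu I+H_t)^{-2}, \tag{18}$$

*where* $\nu$ *is the number for which* $\nu I+H_t$ *is positive definite and* $\operatorname{tr}Y_t=1$.

**Step 3.** *Compute a spectral decomposition* $Y_t-\hat Y_t=\sum_i\mu_iy_iy_i^T$, *and set* $e_t=\sum_i|\mu_i|$. *If* $e_t=0$, *set* $g_t=\hat g_t$. *Else, draw* $i$ *with probability* $|\mu_i|/e_t$ *and set*

$$g_t=\hat g_t+e_t\operatorname{sign}(\mu_i)\,\mathcal A(y_iy_i^T).$$

**Step 4.** *Set* $b_t=b_{t-1}+tg_t$. *If* $t<k$, *increase* $t$ *by one and go to* **Step 1**. *Else, return* $\bar h=\sum_tth_t/S_k$ *and* $\bar\xi_*=\bar\xi(\bar Y)$, *where* $\bar Y=\sum_ttY_t/S_k$.

The analysis uses the Bregman distance of the function $-2\operatorname{tr}Y^{1/2}$, namely

$$D(Y,Y')=\operatorname{tr}\big(Y'^{1/2}+Y'^{-1/2}Y-2Y^{1/2}\big).$$

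Let $M_t=\sum_s\pi_sD(Y_t,Y_{t-s})$.

**Lemma 4.** *There is a $C_4$ such that $e_t^2\le C_4\sqrt m\,M_t$ for all $t$.*

**Proof.** For $a\ge0$ and $b>0$, we have $(a^2-b^2)^2/b^2\ge(a-b)^2$. Expanding in eigenbases of $Y$ and $Y'$, we deduce that $D(Y,Y')\ge\|Y^{1/4}-Y'^{1/4}\|_2^2$. The matrix $V_{t,j}$ is an average of $2^j$ matrices $V_{t-s}$ with $1\le s\le2^{j+1}$. Hence, by convexity,

$$M_t\ge\|V_t-V_{t-1}\|_2^2+\sum_{j=0}^J\omega_j2^{-j}\|V_t-V_{t,j}\|_2^2. \tag{19}$$

Next, let $V,V'$ be symmetric with $\|V\|_4,\|V'\|_4\le1$. All the matrices $V_t$ and $V_{t,j}$ satisfy this bound. We have

$$V^4-V'^4=\sum_{a=0}^3V^a(V-V')V'^{3-a}.$$

Hölder's inequality for Schatten quasi-norms and the subadditivity of $\|\cdot\|_{4/5}^{4/5}$ [14] give $\|V^4-V'^4\|_{4/5}\le6\|V-V'\|_2$. Every nonincreasing nonnegative sequence $\sigma$ satisfies

$$\sum_{i>r}\sigma_i\le\sigma_{r+1}^{1/5}\sum_i\sigma_i^{4/5}\le(r+1)^{-1/4}\|\sigma\|_{4/5}.$$

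Therefore, for all integers $r\ge0$,

$$\big\|V^4-V'^4-[V^4-V'^4]_r\big\|_1\le6(r+1)^{-1/4}\|V-V'\|_2. \tag{20}$$

Without the truncations, (17) would telescope to $V_{t-1}^4$. Hence (20) and the triangle inequality yield

$$e_t\le6\|V_t-V_{t-1}\|_2+C\sum_{j=0}^J(2^j\omega_j)^{-1/4}\|V_t-V_{t,j}\|_2 .$$

By (19) and the Cauchy-Schwarz inequality,

$$e_t^2\le CM_t\Big(1+\sum_{j=0}^J2^{j/2}\omega_j^{-3/2}\Big)=CM_t\Big(1+2^{J/2}\sum_{j=0}^J2^{(j-J)/8}\Big)\le C\sqrt m\,M_t .\qquad\square$$

**Theorem 2.** *Suppose that Assumption 1 is satisfied, and apply Algorithm 1 to the rescaled problem with $\beta=3C_4\sqrt m$. Then it makes at most $9k+16m$ calls, $\bar\xi_*\in\bar G\psi(x)$, and, in the original scale,*

$$\mathbb E\big[F(\bar h)+q(\bar\xi_*)\big]\le C\,\frac{G^2m}{\delta k^2}. \tag{21}$$

**Proof.** The $j$-th term of the sum in (17) changes only when $2^j$ divides $t-1$. It therefore costs at most $(1+k2^{-j})r_j\le(2m+k)\omega_j$ calls in all. Likewise, the first term of (17) costs at most $m+k$ calls. Steps 2 and 3 cost $k$ calls, and $\bar\xi_*$ costs $m$. This proves the count.

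By (18) and the definition of $D$, for every $Y\in\mathcal Y$,

$$t\operatorname{tr}A(h_t)(Y-Y_t)=\beta\sum_s\pi_s\big[D(Y,Y_{t-s})-D(Y,Y_t)\big]-\beta M_t .$$

We sum over $t$, using $0\le D(Y,Y_t)$, $D(Y,I/m)\le2\sqrt m$, and $\sum_ss\pi_s\le22$. Since $\mathcal L(\cdot,Y)$ is convex, maximizing over $Y$ gives

$$S_kF(\bar h)\le\sum_tt\,\mathcal L(h_t,Y_t)+44\beta\sqrt m-\beta\sum_tM_t. \tag{22}$$

Next, let $\Phi_t(h)=\langle b_t,h\rangle+\frac12S_t\|h\|^2$. Since $\|g_t-\hat g_t\|\le e_t$,

$$\Phi_t(h_t)-\min\Phi_t=\frac{t^2}{2S_t}\|g_t-\hat g_t\|^2\le e_t^2 .$$

Also, $\Phi_{t-1}(h_t)\ge\min\Phi_{t-1}$. Summing $\Phi_t(h_t)-\Phi_{t-1}(h_t)$, we obtain

$$\sum_tt\Big(\langle g_t,h_t\rangle+\tfrac12\|h_t\|^2\Big)\le-\frac{\|b_k\|^2}{2S_k}+\sum_te_t^2. \tag{23}$$

Given everything before the draw in Step 3, $g_t$ has mean $\mathcal A(Y_t)$ and variance at most $e_t^2$. Hence $\zeta=b_k/S_k-\mathcal A(\bar Y)$ has mean zero, and $\mathbb E\|\zeta\|^2\le2\sum_t\mathbb Ee_t^2/S_k$.

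Let $\Delta=F(\bar h)+q(\bar\xi_*)$. Taking expectations in (22) and (23) and combining them, we get

$$\mathbb E\Delta\le-\mathbb E\langle\zeta,\mathcal A(\bar Y)+h^*\rangle+\frac1{S_k}\Big(44\beta\sqrt m+\sum_t\mathbb E(e_t^2-\beta M_t)\Big). \tag{24}$$

By (3),

$$\tfrac12\|\mathcal A(\bar Y)+h^*\|^2=\mathcal L(h^*,\bar Y)+q(\bar\xi_*)\le\Delta .$$

Thus the first term on the right of (24) is at most $\mathbb E\|\zeta\|^2+\frac12\mathbb E\Delta$. Therefore

$$\tfrac12S_k\,\mathbb E\Delta\le44\beta\sqrt m+\sum_t\mathbb E(3e_t^2-\beta M_t)\le132\,C_4m,$$

where the last inequality follows from Lemma 4. This proves (21). □

**Corollary 1.** *Suppose that $n\ge m^2$ and $1\le k\le cm^2$. Over the pencils satisfying Assumption 1, the smallest worst-case value of $\mathbb E[F(h)-\theta]$ attainable with $k$ calls is, up to absolute constant factors,*

$$\frac{G^2}\delta\min\Big\{\frac1k,\frac m{k^2}\Big\}.$$

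*For $k\ge m(m+1)/2$, it is zero.*

**Proof.** The lower bound follows from Theorem 1. For $k\le32m$, the upper bound follows from the Frank-Wolfe duality gap estimate $CG^2/(\delta k)$ [11]. For larger $k$, it follows from (3) and Theorem 2. Finally, $m(m+1)/2$ suitable matrices $yy^T$ span the symmetric matrices, so their images under $\bar\xi$ determine the pencil. □

**Remark 2.** The test (4) takes one call, and it holds whenever $\Delta\le\gamma|\theta|/(1+\gamma)$. Suppose that $\theta<0$, and run Algorithm 1 with $k=m,2m,4m,\dots$ until (4) holds. By (21) and Markov's inequality, the expected number of calls is $O\big(m+G\sqrt{m/(\delta\gamma|\theta|)}\big)$.

## 5 Exact Computation of the Search Direction from Support Points

The last statement of Corollary 1 relies on the freedom to choose $y$. We now restrict the method to support points, as in [20], and hide both the matrices and their eigenvectors. Since $\bar G\psi(x)$ is in general not a polytope, the convex hull of finitely many support points need not contain the minimizer of $q$. We will show that a bounded number of them nevertheless determines it. Assumption 1 is not needed.

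A support point $(\xi^0,\xi)$ at $h$ gives the affine minorant $-\xi^0+\langle\xi,\cdot\rangle$ of $f$, which is exact at $h$. By a *factor* we will mean an irreducible real factor of $\det(tI-A(h))$, normalized to be monic in $t$. There are at most $m$ factors. Let $\bar m=m(m+1)/2$.

The following algorithm is conceptual, because it tests real numbers for algebraic dependence.

**Algorithm 2** (Exact Search Direction)

**Step 0.** *Set* $\mathcal P=\emptyset$, *and let* $\mathcal B$ *be the unit ball of* $\mathbb R^n$.

**Step 1.** *Let* $\mathbb K$ *be the field generated over* $\mathbb Q$ *by all earlier query points and answers. Draw* $h$ *uniformly from* $\mathcal B$, *and obtain a support point at* $h$.

**Step 2.** *If no nonzero polynomial over* $\mathbb K$ *vanishes at* $(f(h),h)$, *go to* **Step 1**. *Else, take such a polynomial, and add to* $\mathcal P$ *an irreducible real divisor of it that vanishes there.*

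**Step 3.** *Let* $\underline f(\cdot)$ *be the largest root in* $t$ *of the members of* $\mathcal P$. *Compute a minimizer* $h'$ *of* $\underline f+\frac\delta2\|\cdot\|^2$, *and obtain a support point at* $h'$.

**Step 4.** *If* $f(h')=\underline f(h')$, *return* $h'$ *and* $F(h')$. *Else, let* $\mathcal B$ *be a ball about* $h'$ *on which the new affine minorant exceeds* $\underline f$, *and go to* **Step 1**.

We will use three standard facts about fields of characteristic zero (see [12]). The coefficients of a monic divisor of a monic polynomial are algebraic over the coefficient field of that polynomial. Derivations extend uniquely to algebraic extensions. The transcendence degree of a finite tuple $b$ over $\mathbb K$ is the dimension of the space of vectors $Db$, where $D$ ranges over the derivations vanishing on $\mathbb K$.

Consider one execution of Step 1. Let $\mathbb F$ be the field of real numbers algebraic over $\mathbb K(A_0,\dots,A_n)$, where adjoining a matrix or vector means adjoining its entries. The field $\mathbb F$ is countable, so with probability one the coordinates of $h$ are algebraically independent over it.

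Let $P$ be a factor that vanishes at $(f(h),h)$. Taking the resultant in $t$ with $P$ shows that

$$\text{every polynomial over }\mathbb F\text{ that vanishes at }(f(h),h)\text{ is divisible by }P. \tag{25}$$

In particular, neither $\partial_tP$ nor any other factor vanishes there. Hence $f$ is an analytic root of $P$ near $h$, and $\xi=\nabla f(h)$. We define the *gain* of the query to be the transcendence degree of $(f(h),\nabla f(h))$ over $\mathbb K(h)$.

For the analysis only, let $u=(u_1,\dots,u_{\bar m})$ be independent Gaussian points in $\mathbb R^n$. With probability one, their coordinates are algebraically independent over the field generated by the pencil and all queries and answers of the run.

**Lemma 5.** *Suppose that a query has gain $j$, with $1\le j\le\bar m$. Then the coefficients of its factor $P$ are algebraic over $\mathbb K(u,A(u_1),\dots,A(u_j))$.*

**Proof.** Let $D_1,\dots,D_e$ be a basis of the derivations of $\mathbb F$ over $\mathbb K$, and let $P_a$ be obtained by applying $D_a$ to the coefficients of $P$. Since $P$ is monic, $P_a$ has lower degree in $t$ than $P$. Near $h$, define

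$$\varphi_a(\cdot)=-\frac{P_a(f(\cdot),\cdot)}{\partial_tP(f(\cdot),\cdot)} .$$

Extend $D_a$ to the algebraic closure of $\mathbb F(h)$ by setting $D_ah=0$. The extension commutes with the partial derivatives in $h$, because the commutators vanish on $\mathbb F(h)$. Hence $D_af(h)=\varphi_a(h)$ and $D_a\nabla f(h)=\nabla\varphi_a(h)$.

It follows that the matrix with rows $(\varphi_a,\nabla\varphi_a)$ has rank $j$ at $h$. By (25), an entry or minor that vanishes at $h$ vanishes near $h$. Thus the rank is constant near $h$, and the $\varphi_a(h)$ are not all zero. Consequently, the map $[\varphi_1:\dots:\varphi_e]$ into projective space has constant rank $j-1$ near $h$. By the rank theorem, its restriction to a suitable affine plane $\mathcal H$ of dimension $j-1$ through $h$ has the same local image.

Suppose that a real combination $\tilde P=\sum_ac_aP_a$ vanishes on $\mathbb R\times\mathcal H$. Then $\sum_ac_a\varphi_a$ vanishes on $\mathcal H$ near $h$, and therefore on a neighborhood of $h$. The resultant of $P$ and $\tilde P$ then vanishes identically, so $P$ divides $\tilde P$. Comparing degrees in $t$, we conclude that $\tilde P=0$.

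Thus restriction to $\mathbb R\times\mathcal H$ is injective on the real span of the $P_a$. If $\mathcal H$ is written as the affine hull of $j$ points, injectivity follows from the nonvanishing of a minor that is a polynomial over $\mathbb F$ in these points. This polynomial is not zero. Hence injectivity also holds for the affine hull $\mathcal H_u$ of $u_1,\dots,u_j$.

Now let $D$ be a derivation of $\mathbb F(u)$ that vanishes on $\mathbb K(u,A(u_1),\dots,A(u_j))$. For $\sum_is_i=1$, the polynomial $P(t,\sum_is_iu_i)$ is a monic divisor of $\det(tI-\sum_is_iA(u_i))$. Hence $D$ annihilates its coefficients, which means that $DP$ vanishes on $\mathbb R\times\mathcal H_u$. But $DP$ is a real combination of the $P_a$, so $DP=0$. Since this holds for every such $D$, the lemma follows. □

**Theorem 3.** *For every pencil of order $m$, every $n$, and every choice among tied leading eigenvectors, Algorithm 2 returns $h^*$ and $\theta$ with probability one, after obtaining at most*

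$$\bar m(2+\ln\bar m)+2m$$

*support points.*

**Proof.** The polynomial added in Step 2 has, after normalization, coefficients in $\mathbb F$. By (25), it is the factor $P$. Hence $\underline f$ is continuous and $\lambda_{\min}(A(\cdot))\le\underline f\le f$. It follows that $h'$ exists, and that the test in Step 4 certifies $h'=h^*$.

If the test fails, then $f>\underline f$ on the new ball, so the next factor added is not yet in $\mathcal P$. Thus Step 3 is executed at most $m$ times. A query of gain zero leads to Step 3, so there are at most $m$ such queries.

All support points lie in a linear space of dimension at most $\bar m$. A support point in the span of the earlier ones is a combination of at most $\bar m$ vectors over $\mathbb K$, so its query has gain at most $\bar m$. Hence at most $\bar m$ queries have gain greater than $\bar m$.

For $1\le j\le\bar m$, let $n_j$ be the number of queries of gain $j$. Let $\tau_j$ be the transcendence degree of $(A(u_1),\dots,A(u_j))$ over the current field $\mathbb K(u)$. It is initially at most $j\bar m$, and it never increases.

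Consider a query of gain $i$, where $1\le i\le j$. Its answer has transcendence degree $i$ over $\mathbb K(u,h)$. By Lemma 5, the answer becomes algebraic when $A(u_1),\dots,A(u_j)$ are adjoined. By additivity of transcendence degree, adjoining the answer to $\mathbb K$ lowers $\tau_j$ by at least $i$. Therefore

$$\sigma_j:=\sum_{i=1}^j i\,n_i\le j\bar m,\qquad 1\le j\le\bar m. \tag{26}$$

Summation by parts gives

$$\sum_{j=1}^{\bar m}n_j=\frac{\sigma_{\bar m}}{\bar m}+\sum_{j=1}^{\bar m-1}\frac{\sigma_j}{j(j+1)}\le\bar m(1+\ln\bar m).$$

Adding the queries counted earlier, we obtain the stated bound. □

## 6 Conclusion

When $n\ge m^2$, the Frank-Wolfe guarantee for the search direction problem of [20] is optimal for the first $O(m)$ calls. From there up to order $m^2$, the optimal error is $m/k^2$. The number of support points needed for an exact solution lies between $cm^2$ and $O(m^2\log m)$.

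Two questions are left open. Algorithm 1 uses eigenvectors other than leading ones, and we do not know whether support points alone can attain the rate $m/k^2$. We also do not know whether the logarithm in Theorem 3 is necessary.
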